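# Priming bias versus moderator drift: the limits of earlier survey waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring a moderator well before a survey experiment gives priming time to fade, but it also gives the moderator time to change. Blackwell, Brown, Hill, Imai and Yamamoto (2025) bound treatment–moderator interactions under same-session designs and ask what a separate pre-test survey could add. We answer this question under two main assumptions. The share of respondents primed by a question asked $s$ time units before treatment is at most $\theta e^{-bs}$. Each respondent's binary moderator follows a stationary Markov chain with an individual rate of at most $a$, and its past matters for unprimed outcomes only through its current value. If $a\ge b$, no timing of the questions identifies the interaction. If $0<a<b$, no fixed set of waves identifies it, but a continuously randomized lag does. With at most one pre-test per respondent, the minimax error over all designs and estimators then has exact order

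$$
\frac1{\sqrt n}\left(\frac{n}{\sqrt{\log n}}\right)^{\omega},\qquad \omega=\frac2\pi\arctan\sqrt{\sin\frac{\pi a}{2b}} .
$$

With unlimited re-interviews, it has exact order $n^{-1/2+a/(2b)}$. The lower bounds continue to hold under all the monotonicity and stability assumptions of Blackwell et al.

## 1 Introduction

Survey experiments are often run to learn for whom a message works. When the relevant moderator is an attitude, it is hard to find a safe moment to measure it. A question placed before the treatment may change how the respondent reacts, and a question placed after it may receive an answer that the treatment has changed. Blackwell et al. (2025) formalize this problem for the pre-test design, the post-test design, and a random mixture of the two. In each case the interaction between treatment and moderator is only partially identified, even under monotonicity and stability assumptions.

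A common response is to move the question to an earlier survey wave. Sheagley and Clifford (2023) use such a wave as their benchmark when testing for priming, and Blackwell et al. leave its identifying power as an open question. The difficulty is that the earlier wave records what the respondent thought then, while the interaction concerns what the respondent thinks when treated. We call the difference *drift*. A longer gap reduces priming and increases drift.

In this paper, we determine how much can be gained by choosing when to ask. We assume an exponential upper bound, with rate $b$, on the share of primed respondents. We model drift by stationary Markov chains whose rates vary arbitrarily across respondents, up to a maximum $a$, and whose past is unrelated to the unprimed outcomes given the present.

We first show that a fixed set of waves leaves an error that no sample size removes, and that every design does so when $a\ge b$. Our main result concerns $0<a<b$ and designs that pre-test each respondent at most once. We construct two populations that no such design can reliably distinguish, even if it chooses lags adaptively. We then give a *randomized lag design* and a weighting estimator whose error matches the distance between their interactions up to a constant. This determines the minimax rate, including its logarithmic factor. Finally, we find the exact rate for panels with any number of interviews. It is faster, but still slower than $n^{-1/2}$.

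Several strands of earlier work bear on these results. Varying the retest interval to separate practice effects from true change is an idea from parametric psychometrics (McArdle and Woodcock, 1997). Markov models with heterogeneous rates are long established in the study of panels (Spilerman, 1972). Recent identification analyses treat the related problems of within-subject experiments (Liu and Zhang, 2026) and panel conditioning (Okubo, 2026). We know of no earlier minimax analysis of the lag at which a moderator is measured.

Our method belongs to the theory of linear functionals, where two-point lower bounds are known to be tight under convexity conditions (Donoho and Liu, 1991; Polyanskiy and Wu, 2021). Polyanskiy and Wu evaluate such bounds by complex analysis, up to logarithmic factors, for several problems of estimating the unseen. Fractional power laws are also typical of analytic continuation (Batenkov, Demanet and Mhaskar, 2019; Trefethen, 2020). Two results on mixtures of exponentials are closest to ours. Brown and Grabovsky (2024) find the exponent for extrapolating a positive mixture forward, and show that stable backward extrapolation is impossible when its rates are unrestricted. Zou and Wang (2026, Section 9) use harmonic measure to bound the gap that a bounded Laplace transform needs to pass from nearly one to nearly zero. Our problem requires extrapolating a signed mixture backward through both sampling noise and an unknown transient, and it is their combination that determines the rate.

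Section 2 gives an example, and Section 3 defines the designs and assumptions. Section 4 states the results, which Section 5 illustrates numerically. Section 6 discusses limitations. All proofs are in the appendix.

## 2 Motivating Example

Horowitz and Klaus (2020) study whether a campaign appeal about land is more effective among Kenyan voters who feel that their land rights are insecure. Blackwell et al. use this experiment to illustrate their bounds.

Imagine a replication that asks about land security a month before the speech. Few respondents may still be primed, but some will have entered or settled a land dispute in the meantime. One might hope to measure this turnover in a separate sample and correct for it. That does not suffice, because respondents with volatile perceptions may react to the speech differently from respondents with stable ones. The correction depends on how drift and treatment effects are jointly distributed.

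Indeed, each of our lower bounds uses two populations in which the moderator paths have exactly the same distribution. Complete knowledge of aggregate turnover would not help to tell them apart.

## 3 Designs with Earlier Waves and the Causal Quantity of Interest

We extend the notation of Blackwell et al. Respondents $i=1,\dots,n$ are independent draws from a population, and there is no attrition. The treatment $T_i$, the outcome $Y_i$ and the moderator are binary.

Let $M_i[s]$ be the moderator at *lag* $s\ge0$, that is, $s$ time units before treatment. The true moderator is $M_i^*=M_i[0]$, and asking about the moderator does not alter this path. Let $M_i(t)$ be the answer that would be given after treatment $t$.

A *schedule* is a finite set $A\subset[0,\infty)$ of lags at which the question is asked. The potential outcome under treatment $t$ and schedule $A$ is $Y_i(t,A)$, and the unprimed outcome is $Y_i^*(t)=Y_i(t,\emptyset)$. The target is the interaction

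$$
\delta=\tau(1)-\tau(0),\qquad \tau(m)=\mathbb E\{Y_i^*(1)-Y_i^*(0)\mid M_i^*=m\}.
$$

A design handles respondents in turn. It chooses $A_i$, observes $M_i[s]$ for $s\in A_i$, chooses $T_i$, and observes $Y_i=Y_i(T_i,A_i)$ and $M_i(T_i)$. Each choice may depend on everything observed so far and on external randomization. We call any such design a *panel design*, and a *single pre-test design* if $|A_i|\le1$ always. The three designs of Blackwell et al. use only the schedules $\{0\}$ and $\emptyset$.

Fix known constants $a,b>0$, $\theta\in(0,1]$ and $\kappa\in(0,1/2]$.

**Assumption 1 (Fading Priming).** For all $t,m$ and nonempty $A$,

$$
\mathbb P\{Y_i(t,A)\ne Y_i^*(t)\mid M_i^*=m\}\le\theta e^{-b\min A}.
$$

At $A=\{0\}$ this is the sensitivity restriction of Blackwell et al. It leaves open who is primed, in which direction, and how the effect varies with the lag.

**Assumption 2 (Markov Drift).** Each respondent has a rate $\lambda_i\in[0,a]$ and a long-run mean $q_i\in[0,1]$. Given these, $M_i[\cdot]$ is a stationary Markov chain with mean $q_i$ and

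$$
\mathbb P(M_i[s'+s]=1\mid M_i[s']=m,\lambda_i,q_i)=q_i+(m-q_i)e^{-\lambda_i s}.
$$

Given $(\lambda_i,q_i,M_i^*)$, the path is independent of $\{Y_i^*(0),Y_i^*(1)\}$.

The pair $(\lambda_i,q_i)$ is unobserved and may be related to the outcomes in any way.

**Assumption 3 (Overlap).** $\kappa\le\mathbb P(M_i^*=1)\le1-\kappa$.

Let $\mathcal P$ be the set of populations satisfying Assumptions 1–3. Our upper bounds hold over $\mathcal P$. Our lower bounds hold over the smaller set $\mathcal P_0$ that also satisfies the remaining restrictions of Blackwell et al.:

- priming monotonicity, $Y_i(t,A)\ge Y_i^*(t)$;
- moderator monotonicity, $M_i(t)\ge M_i^*$;
- stability under control, $M_i(0)=M_i^*$;
- $\mathbb P\{M_i(1)\ne M_i^*\}\le\gamma$, for a fixed $\gamma\in(0,1]$.

Write $\xi=\min(\gamma,\theta)$. The letters $c$ and $C$ denote positive constants that may depend on the fixed parameters, but not on $n$, the design or the population. The notation $\asymp$ means equality up to such constants.

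## 4 Nonparametric Analysis of Three Classes of Designs

### 4.1 Fixed-Wave Designs

We begin with the situations in which a larger sample cannot remove the uncertainty.

**Proposition 1 (Limits of Identification).** *In each case below, two populations in $\mathcal P_0$ generate the same distribution of the data for every $n$, and their interactions differ by at least the stated amount.*

1. *If $a\ge b$, for every panel design: $\xi/2$.*
2. *If $a<b$, for every panel design whose nonempty schedules satisfy $\min A_i\le H$: $\dfrac{\xi}{4e}\,e^{-(b-a)H}$.*
3. *If $a<b$, for every single pre-test design whose lags lie in a given set of $k\ge1$ values: $\dfrac{\xi}{4e}\left\{e^{-1}\tanh\dfrac{a}{2b}\right\}^{k}$.*

The third bound does not depend on where the waves are placed. For the error of a single pre-test design to fall like a power of $n$, both the longest lag and the number of available waves must therefore grow at least like $\log n$.

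### 4.2 Randomized Lag Design

From now on let $0<a<b$, and define

$$
r_n=r_n(a,b)=\frac1{\sqrt n}\left(\frac n{\sqrt{\log n}}\right)^{\omega},\qquad
\omega=\frac2\pi\arctan\sqrt{\sin\frac{\pi a}{2b}}\in\left(0,\tfrac12\right).
$$

Our main lower bound places no restriction on the number or length of the lags.

**Proposition 2 (Lower Bound for a Single Pre-test).** *Let $0<a<b$. For all large $n$, there are two populations $P_+,P_-\in\mathcal P_0$ such that every single pre-test design and every estimator satisfy*

$$
\max_{P\in\{P_+,P_-\}}\mathbb E_P|\widehat\delta-\delta(P)|\ge c\,r_n .
$$

To see where the bound comes from, consider the association between the outcome and the pre-test answer as a function of the lag. Without priming, this curve is a signed mixture of exponentials with rates in $[0,a]$, and the interaction depends on its value at zero. Groups with different drift rates and opposite interactions can make the curve nearly vanish at long lags. Priming can cancel what remains at short lags. The proof finds a curve that is hidden in this way and is, up to a constant, as large as possible at zero.

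The following design attains the bound. Assign treatment by a fair coin. Independently, draw one lag $S_i$ from the half-Cauchy density

$$
g(s)=\frac2\pi\,\frac{\ell}{\ell^2+s^2},\qquad s\ge0,\qquad \ell=\frac{\log n}{b},
$$

and record $M_i=M_i[S_i]$. Appendix A.5 gives an explicit integrable function $w$, depending only on $(n,a,b)$, such that

$$
\sup_{0\le\lambda\le a}\left|\int_0^\infty w(s)e^{-\lambda s}ds-1\right|\le Cr_n,\qquad
\int_0^\infty|w(s)|e^{-bs}ds\le Cr_n,\qquad
\int_0^\infty\frac{w(s)^2}{g(s)}ds\le Cnr_n^2. \tag{1}
$$

These three inequalities control drift bias, priming bias and variance. With $W_i=w(S_i)/g(S_i)$, set

$$
\widehat J_{tm}=\frac2n\sum_iW_iY_i\mathbf 1\{T_i=t,M_i=m\},\qquad
\widehat Q_m=\frac1n\sum_iW_i\mathbf 1\{M_i=m\},
$$

$$
\widehat\delta=\frac{\widehat J_{11}-\widehat J_{01}}{\max(\widehat Q_1,\kappa)}-\frac{\widehat J_{10}-\widehat J_{00}}{\max(\widehat Q_0,\kappa)}. \tag{2}
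$$

**Proposition 3 (Matching Upper Bound).** *Let $0<a<b$. Under the randomized lag design, $\delta$ is point identified on $\mathcal P$, and for all large $n$,*

$$
\sup_{P\in\mathcal P}\mathbb E_P|\widehat\delta-\delta(P)|\le C\,r_n .
$$

The minimax error of single pre-test designs is therefore of exact order $r_n$, over both $\mathcal P$ and $\mathcal P_0$. The estimator uses no post-treatment measurement. A post-test arm, adaptive lags, and the monotonicity and stability assumptions can together improve only the constant.

#### 4.2.1 Shortening the Lags

The half-Cauchy distribution occasionally produces very long lags. These can be avoided at an arbitrarily small cost in the exponent.

**Proposition 4 (Logarithmic Horizon).** *Let $0<a<b$ and fix $\eta>0$. If the lags are instead uniform on $[0,(\log n)/(2\eta)]$, an estimator of the form (2) has expected absolute error at most $C\,r_n(a+\eta,b+\eta)$ over $\mathcal P$, for all large $n$.*

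By Proposition 1, a horizon of order $\log n$ is necessary for any such polynomial rate.

### 4.3 Panel Design

Repeated interviews can reveal each respondent's own drift rate. This removes the cancellation between groups, but it leaves the conflict between priming and drift.

**Proposition 5 (Exact Rate for Panels).** *Let $0<a<b$. Over all panel designs, with no limit on the number of interviews per respondent, the minimax expected absolute error is of exact order $n^{-1/2+a/(2b)}$, over both $\mathcal P$ and $\mathcal P_0$.*

Since $\sqrt{\sin x}>\tan(x/2)$ on $(0,\pi/2)$, we have $\omega>a/(2b)$, so panels are strictly better. As $a/b\to0$, the loss in the exponent is $a/(2b)$ with a panel and asymptotically $\sqrt{2a/(\pi b)}$ with a single pre-test.

### 4.4 Statistical Inference

The same rates govern confidence intervals. By Lemma 1 in the appendix, any interval with 95% coverage throughout $\mathcal P_0$ has worst-case expected length at least $cr_n$ under a single pre-test design. By Proposition 3 and Markov's inequality, $\widehat\delta\pm20Cr_n$ has 95% coverage throughout $\mathcal P$. The corresponding statements hold for panels with the rate in Proposition 5. In particular, no design in our framework supports uniformly valid intervals of length $O(n^{-1/2})$.

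## 5 Numerical Example

Return to the hypothetical replication in Section 2. Suppose that the bound on priming halves every week, and that the autocorrelation of perceived land security halves in no less than ten weeks for any respondent. These values are illustrative and give $a/b=1/10$. The table reports the exponent $\alpha$ in the best attainable error $n^{-\alpha}$, ignoring the logarithm.

| $a/b$ | Single pre-test, $\alpha=1/2-\omega$ | Panel, $\alpha=1/2-a/(2b)$ |
|---|---|---|
| 1/100 | 0.421 | 0.495 |
| 1/10 | 0.260 | 0.450 |
| 1/3 | 0.108 | 0.333 |
| 1/2 | 0.055 | 0.250 |

Even a tenfold separation of time scales costs a single pre-test design about half of the usual exponent. In large samples, halving its worst-case error takes about 14 times as many respondents. The corresponding factor for a panel is about 4.7.

## 6 Concluding Remarks

Under fading priming and slower Markov drift, earlier waves can turn bounds on an interaction into point identification. A fixed set of waves does not accomplish this, whereas a continuously randomized lag does. We have found the exact order of the precision that is then attainable, with one pre-test and with unlimited re-interviews.

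The lower bounds remain valid in any model containing $\mathcal P_0$, including models with more general drift. The upper bounds rely on Assumption 2, on known values of $a$ and $b$, and on the absence of attrition. They are asymptotic, and we have not optimized their constants. The panel upper bound also lets the number of interviews grow with $n$. The exact rate with two pre-tests per respondent remains open.

## Appendix A: Proofs

### A.1 Two populations

All our lower bounds follow from one construction and Le Cam's two-point method.

**Lemma 1.** *Let $\sigma$ be a nonzero real signed measure on $[0,a]$ with total variation $\|\sigma\|\le1$, and put $L(s)=\int e^{-\lambda s}\sigma(d\lambda)$. Let $\psi$ be a real absolutely continuous function on $[0,\infty)$, with $\psi(\infty)=0$ and $|\psi'(s)|\le be^{-bs}$ almost everywhere. There are $P_\pm\in\mathcal P_0$ with $\delta(P_\pm)=\pm\xi L(0)/4$ and the following property.*

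*Take a single pre-test design or, if $\sigma$ is supported on one point, any panel design. Suppose that $|L(s)-\psi(s)|\le\varepsilon$ at $s=\min A$ for every nonempty schedule $A$ that the design may use. Then the Kullback–Leibler divergence between the two data distributions is at most $n\varepsilon^2/3$.*

*If moreover $\varepsilon\le n^{-1/2}$, every estimator has expected absolute error at least $\xi|L(0)|/8$ under one of $P_\pm$. Every interval with 95% coverage under both then has expected length at least $\xi|L(0)|/5$ under each.*

*Proof.* Set $q_i=1/2$ for everyone, drop the index $i$, and write $X[s]=2M[s]-1$. With probability $1-\xi$ the respondent is *inert*: $\lambda=0$, $M(0)=M(1)=M^*$, and all potential outcomes are zero.

Otherwise the respondent is *susceptible*. Draw independently $\lambda\sim|\sigma|/\|\sigma\|$, a duration $D$ that is exponential with rate $b$, and a uniform $Z\in[0,1]$. Given $\lambda$, draw the path independently of $(D,Z)$. Define

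$$
e_1(\lambda)=\|\sigma\|\frac{d\sigma}{d|\sigma|}(\lambda),\qquad e_2(D)=-\frac{\psi'(D)e^{bD}}{b}.
$$

Both lie in $[-1,1]$, and

$$
\mathbb E\{e_1(\lambda)e^{-\lambda s}\}=L(s),\qquad \mathbb E[e_2(D)\mathbf 1\{D>s\}]=\psi(s).
$$

Set $M(0)=M^*$, $M(1)=1$, and all control outcomes to zero. Under $P_\pm$, with $s=\min A$, set

$$
Y(1,A)=\mathbf 1\left\{Z\le\frac38\pm\frac{X[0]e_1(\lambda)}8+\mathbf 1\{D>s\}\frac{1\mp X[s]e_2(D)}8\right\},
$$

omitting the last term when $A=\emptyset$.

That term is nonnegative and vanishes unless $D>s$, which gives priming monotonicity and Assumption 1. The other requirements of $\mathcal P_0$ hold by construction. Since $X[0]$ is a fair sign independent of $\lambda$ and of group membership, $\delta(P_\pm)=\pm\xi L(0)/4$.

Reveal group membership to the analyst, which can only increase the divergence. Given the earlier respondents' data, the group, schedule, pre-test answers, treatment and post-treatment answer have the same joint law under $P_+$ and $P_-$. The conditional law of the outcome can differ only for a treated susceptible respondent, whose post-treatment answer is always one.

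If $A=\emptyset$, this outcome has mean $3/8$ under both populations. Otherwise,

$$
\mathbb E\{X[0]e_1(\lambda)\mid\text{pre-test answers}\}=X[s]L(s).
$$

For one pre-test, this holds because $X[s]$ is independent of $\lambda$ and $\mathbb E(X[0]\mid X[s],\lambda)=X[s]e^{-\lambda s}$. For a panel with constant $\lambda$, it follows from the Markov property. The conditional mean of the outcome is therefore

$$
\frac38+\frac{e^{-bs}}8\pm\frac{X[s]\{L(s)-\psi(s)\}}8 .
$$

Both means lie in $[1/4,3/4]$ and differ by at most $\varepsilon/4$. Their Bernoulli divergence is at most $(\varepsilon/4)^2/(3/16)=\varepsilon^2/3$. The chain rule gives the bound $n\varepsilon^2/3$.

If $\varepsilon\le n^{-1/2}$, Pinsker's inequality bounds the total variation distance by $1/2$. The two expected errors then sum to at least $|\delta(P_+)-\delta(P_-)|/2=\xi|L(0)|/4$. A 95% interval contains both interactions with probability at least $0.9-0.5=0.4$ under either population, which gives the bound on its length. ∎

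### A.2 Fixed waves

*Proof of Proposition 1.* We apply Lemma 1 with $\varepsilon=0$, so the data distributions coincide and the interactions differ by $\xi|L(0)|/2$. For part 1, take $L(s)=\psi(s)=e^{-bs}$.

For the other parts, let $\chi_H$ equal one on $[0,H]$, zero beyond $H+1/b$, and be linear in between. We take $\psi=L\chi_H$, which is admissible whenever

$$
|L'(s)|+b|L(s)|\le be^{-bs}\qquad(0\le s\le H+1/b). \tag{3}
$$

For part 2, take

$$
L(s)=\tfrac12e^{-(b-a)H-1}e^{-as}. \tag{4}
$$

Condition (3) holds because $a+b\le2b$ and $(b-a)s\le(b-a)H+1$. Also $L=\psi$ on $[0,H]$.

For part 3, let the lags be $s_1,\dots,s_k$. Put $H=k/b$, $d=a/k$, and

$$
L(s)=\tfrac12e^{-k-1}\prod_{j:\,s_j>H}\frac{e^{-ds}-e^{-ds_j}}{1+e^{-ds_j}}.
$$

This is the transform of a measure on $\{0,d,\dots,kd\}$ with total variation at most $e^{-k-1}/2$, so (3) holds. We have $L=\psi$ at the lags up to $H$, and both functions vanish at the others. At $s=0$, each factor equals $\tanh(ds_j/2)\ge\tanh\{a/(2b)\}$. ∎

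### A.3 An auxiliary analytic function

Both halves of the main result come from one function. Building extremal functions from conformal maps is classical in Chebyshev approximation; see Eremenko and Yuditskii (2007).

Rescale time so that $b=\pi/2$, which changes only constants, and put $p=\sin a\in(0,1)$. Define $N$, $B$ and $\mu$ by

$$
Ne^{\pi N}=n,\qquad B=e^{\pi N/2}=\sqrt{n/N},\qquad \mu=1+\frac{\log N}{\pi N}.
$$

Thus $N\asymp\log n$. We take $n$ large enough that $1\le\mu\le2$ and $\mu p\le(1+p)/2$.

Let $\Pi=\{z:0<\operatorname{Re}z<b,\ \operatorname{Im}z>0\}$. The cosine maps $\overline\Pi$ homeomorphically onto the closed fourth quadrant, and is conformal in the interior. Let $\arccos$ denote its inverse. The cotangent also maps $\Pi$ into the open fourth quadrant, so we may define

$$
U(z)=\arccos(\tan a\cot z),\qquad V(z)=\arccos\frac{\cos z}{\cos a},\qquad \Phi=U-\mu V .
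$$

These functions are analytic in $\Pi$ and continuous on $\overline\Pi\setminus\{0\}$. They extend analytically near every boundary point other than $0$ and $a$. The real parts of $U$ and $V$ lie in $[0,\pi/2]$.

**Boundary values.** Both $U$ and $V$ are purely imaginary on $(0,a]$ and real on $[a,b]$. On the left side $z=iy$, we have $\operatorname{Re}U=\pi/2$ and $\operatorname{Re}V=0$. On the right side $z=b+iy$, both real parts equal $\pi/2$. Hence

$$
|e^{N\Phi}|=\begin{cases}1&\text{on }(0,a],\\ B&\text{on the left side},\\ N^{-1/2}&\text{on the right side}.\end{cases} \tag{5}
$$

**Derivatives.** With $\zeta=\sin z$ and the square root taken in the closed first quadrant, differentiation gives

$$
U'=\frac p{\zeta\sqrt{\zeta^2-p^2}},\qquad V'=\frac{\zeta}{\sqrt{\zeta^2-p^2}},
$$

$$
\Phi'=\frac{p-\mu\zeta^2}{\zeta\sqrt{\zeta^2-p^2}},\qquad
\Phi''=-\frac{p\cos z\,\{(2-\mu p)\zeta^2-p^2\}}{\zeta^2(\zeta^2-p^2)^{3/2}} . \tag{6}
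$$

On the left side $\zeta=i\sinh y$, so $\Phi'\le-1$ and $|\Phi''|\asymp1/\sinh^2y$. On the right side $\zeta=\cosh y$, so $\Phi'\le-(1-p)$ and $|\Phi''|\asymp\sinh y/\cosh^3y$. Put $c_0=(1-p)/2$. On both sides,

$$
\frac d{dy}\operatorname{Im}\Phi=\Phi'\le-2c_0,\qquad
\left|\frac{d^2}{dy^2}\operatorname{Im}\Phi\right|=|\Phi''|\ge c\min(y,1)e^{-2y}. \tag{7}
$$

In particular, $\Phi'$ is monotone on each side. On the right side,

$$
\Phi'=\frac{p\operatorname{sech}^2y-\mu}{\sqrt{1-p^2\operatorname{sech}^2y}},
$$

so $\Phi'$, $\Phi''$ and $\Phi'''$ are bounded there, uniformly in $N$.

**The saddle point.** Let $x_0=\arcsin\sqrt p\in(a,b)$. Then $(U-V)'(x_0)=0$, and substitution gives

$$
V(x_0)=\arctan\sqrt p=\frac{\pi\omega}2,\qquad U(x_0)=\frac\pi2-\frac{\pi\omega}2 .
$$

Consequently,

$$
r:=N^{-1/2}e^{-N\Phi(x_0)}=N^{-1/2}\left(\frac nN\right)^{\omega-1/2}N^{\omega/2}=\frac1{\sqrt n}\left(\frac n{\sqrt N}\right)^\omega\asymp r_n. \tag{8}
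$$

On $(a,b)$ we have $\sin V=\sqrt{\zeta^2-p^2}/\cos a$ and $\sin U=(\sin V)/\zeta$. The addition formula gives

$$
\cos(U-V)=\frac{p(1-\zeta^2)+\zeta^2-p^2}{\zeta(1-p^2)}=\frac{\zeta+p/\zeta}{1+p}, \tag{9}
$$

and this extends to $\overline\Pi\setminus\{0\}$ by analytic continuation.

**Oscillatory integrals.** We use van der Corput's inequalities (Stein, 1993, Chapter VIII, §1.2). Let $\varphi$ be real and smooth on a compact interval, let $f$ be smooth there, and write $[f]=\sup|f|+\int|f'|$. For an absolute constant $C$,

$$
\left|\int fe^{i\varphi}\right|\le\begin{cases}C[f]/\Lambda&\text{if $\varphi'$ is monotone and }|\varphi'|\ge\Lambda,\\ C[f]/\sqrt\Lambda&\text{if }|\varphi''|\ge\Lambda.\end{cases} \tag{10}
$$

Fix the entire function $h(z)=z(b-z)e^{z^2}$, which is positive on $(0,b)$. For $f(z)=h(z)$ or $zh(z)$, and $x\in\{0,b\}$, we claim that

$$
\sup_{s\in\mathbb R}\left|\int_0^\infty f(x+iy)\,e^{-i\{N\operatorname{Im}\Phi(x+iy)+sy\}}dy\right|\le\frac C{\sqrt N}. \tag{11}
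$$

Indeed, on $[u,2u]$ we have $[f]\le Cue^{-u^2/2}$. By (7) and (10), this interval contributes at most

$$
CN^{-1/2}\,u\,e^{2u-u^2/2}\big/\sqrt{\min(u,1)}.
$$

Summing over $u=2^j$, $j\in\mathbb Z$, proves (11).

### A.4 The lower bound for a single pre-test

*Proof of Proposition 2.* Let $G=he^{-N\Phi}$, and define

$$
\sigma(d\lambda)=\operatorname{Im}G(\lambda)\,d\lambda\quad\text{on }(0,a],\qquad
\psi(s)=-\operatorname{Re}\int_0^\infty G(b+iy)e^{-s(b+iy)}dy .
$$

Let $L$ be the Laplace transform of $\sigma$.

*Step 1: admissibility.* By (5), $\|\sigma\|\le\int_0^ah\le C$. Clearly $\psi(\infty)=0$. On the right side $|e^{-N\Phi}|=\sqrt N$. Differentiating under the integral and applying (11) with $f=zh$ gives $|\psi'(s)|\le Ce^{-bs}$.

*Step 2: cancellation at every lag.* For fixed $N$, the function $G$ is bounded near zero and has Gaussian decay as $\operatorname{Im}z\to\infty$. Cauchy's theorem therefore applies to $G(z)e^{-sz}$ on $\Pi$:

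$$
\int_0^bG(x)e^{-sx}dx=i\int_0^\infty G(iy)e^{-isy}dy-i\int_0^\infty G(b+iy)e^{-s(b+iy)}dy .
$$

Take imaginary parts and recall that $G$ is real on $[a,b]$. By (5) and (11), for every $s\ge0$,

$$
|L(s)-\psi(s)|=\left|\operatorname{Re}\int_0^\infty G(iy)e^{-isy}dy\right|\le\frac C{B\sqrt N}=\frac C{\sqrt n}.
$$

*Step 3: size of the interaction.* Let $\Gamma$ be the arc $z(\vartheta)=\arcsin(\sqrt p\,e^{i\vartheta})$, $0\le\vartheta\le\pi/2$. It runs through $\Pi$ from $x_0$ to the left side. Apply Cauchy's theorem to the bounded region that it cuts off. Since $G$ is real on $[a,x_0]$ and $|G|=|h|/B$ on the left side,

$$
L(0)=\operatorname{Im}\int_0^{x_0}G(x)\,dx=-\operatorname{Im}\int_\Gamma G(z)\,dz+O(1/B).
$$

Put $\rho=2\sqrt p/(1+p)<1$. By (9) and continuity, $U-V=\arccos(\rho\cos\vartheta)$ on $\Gamma$. Writing $\Delta(\vartheta)=\arccos(\rho\cos\vartheta)-\arccos\rho\asymp\vartheta^2$, we obtain

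$$
\int_\Gamma G\,dz=e^{-N\Phi(x_0)}\int_0^{\pi/2}\Big[h(z(\vartheta))\,z'(\vartheta)\,N^{\{V(z(\vartheta))-V(x_0)\}/\pi}\Big]e^{-N\Delta(\vartheta)}d\vartheta .
$$

For $\vartheta\le N^{-1/3}$, the bracket converges uniformly to $h(x_0)z'(0)=ih(x_0)\sqrt{p/(1-p)}$, which is nonzero and purely imaginary. The positive factor $e^{-N\Delta}$ has integral of order $N^{-1/2}$ over this range. The remaining range contributes $O(\sqrt Ne^{-cN^{1/3}})$ to the $\vartheta$-integral.

By (8), $|\operatorname{Im}\int_\Gamma G\,dz|\ge cr$. Since $\omega>0$, we have $1/B=o(r)$, and so $|L(0)|\ge cr$.

Finally, multiply $\sigma$ and $\psi$ by a sufficiently small positive constant, independent of $n$. Steps 1 and 2 give the hypotheses of Lemma 1 with $\varepsilon=n^{-1/2}$, and Step 3 gives the result. ∎

### A.5 The upper bound for a single pre-test

**Lemma 2.** *For all large $n$, there is a real integrable function $w$ on $[0,\infty)$ satisfying (1).*

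*Proof.* Let $K=2h\cosh(N\Phi)$. It is real on $(0,b)$, because $\Phi$ is either real or purely imaginary there. By Schwarz reflection, $K$ extends analytically to the strip $0<\operatorname{Re}z<b$. For fixed $N$ it is bounded, continuous on the closed strip except possibly at zero, and has Gaussian decay. Hence

$$
v(s)=\frac1{2\pi}\int_{-\infty}^\infty K(x+iy)e^{s(x+iy)}dy
$$

is real and does not depend on $x\in[0,b]$. Taking $x=0$ and $x=b$ shows that $|v(s)|\le C_N\min(1,e^{bs})$ for some finite $C_N$. Fourier inversion then gives

$$
K(x)=\int_{-\infty}^\infty v(s)e^{-sx}ds\qquad(0<x<b). \tag{12}
$$

The weight function is

$$
w=\frac{w_0}{F(0)},\qquad w_0(s)=\frac{v(s)}s\mathbf 1\{s\ge1\},\qquad F(x)=\int_0^\infty w_0(s)e^{-sx}ds .
$$

Step 4 shows that $F(0)>0$.

*Step 1: variance.* Use $x=0$ in the definition of $v$. By (5) and Plancherel's theorem, $\|v\|_2\le CB$. For $|s|\le c_0N$, the phases $\pm N\operatorname{Im}\Phi(iy)+sy$ have monotone derivatives of modulus at least $c_0N$ on $y>0$, by (7). Thus (10) and conjugate symmetry give $|v(s)|\le CB/N$ for these $s$. Splitting the integral at $s=c_0N$ yields

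$$
\int w_0^2\le CB^2/N^2,\qquad\int s^2w_0^2\le CB^2. \tag{13}
$$

In particular, $w_0$ is integrable and $F$ is continuous on $[0,b]$.

*Step 2: priming.* Use $x=b$, and write $e^{-bs}v(s)=v_+(s)+v_-(s)$, where

$$
v_\pm(s)=\frac1{2\pi}\int_{-\infty}^\infty h(b+iy)e^{\pm N\Phi(b+iy)}e^{isy}dy .
$$

Here $\Phi$ is extended by reflection across $(a,b]$, and is smooth through $z=b$. By (5), $|e^{\pm N\Phi}|=N^{\mp1/2}$ on this line.

The phases have first derivatives $\pm N\Phi'+s$, and their second and third derivatives are $O(N)$. Whenever the first derivative has modulus at least $\Lambda\ge cN$ for all $y$, two integrations by parts give $|v_\pm(s)|\le CN^{\mp1/2}\Lambda^{-2}$. Using $\Phi'\le-2c_0$, we obtain

$$
|v_+(s)|\le CN^{-5/2}\quad(|s|\le c_0N),\qquad |v_-(s)|\le\frac{C\sqrt N}{(N+|s|)^2}\quad(s\ge-c_0N). \tag{14}
$$

Plancherel's theorem, and two integrations by parts against $e^{isy}$ alone, also give

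$$
\|v_+\|_2\le CN^{-1/2},\qquad|v_\pm(s)|\le\frac{CN^3}{1+s^2}\quad(s\in\mathbb R). \tag{15}
$$

Apply (14) to $v_-$ on $[1,\infty)$ and to $v_+$ on $[1,c_0N]$. Apply Cauchy–Schwarz to $v_+(s)/s$ beyond $c_0N$. The result is

$$
\int|w_0(s)|e^{-bs}ds\le CN^{-3/2}\log N+\|v_+\|_2(c_0N)^{-1/2}\le\frac CN . \tag{16}
$$

*Step 3: drift.* By (12), for $0<x<b$,

$$
-F'(x)=K(x)-R(x),\qquad R(x)=\int_{-\infty}^1\{v_+(s)+v_-(s)\}e^{(b-x)s}ds .
$$

By (15), $|R|\le CN^3$ on $(0,b)$. For $x\le a$, split the integral at $-c_0N$ and use (14) and (15) to obtain

$$
|R(x)|\le CN^{-3/2}+CN^3e^{-(b-a)c_0N}\le C/N .
$$

On $(0,a)$ we have $K=2h\cos(N\varphi)$ with $\varphi=\operatorname{Im}\Phi$. By (6),

$$
\frac1{|\varphi'|}=\frac{\zeta\sqrt{p^2-\zeta^2}}{p-\mu\zeta^2}.
$$

The denominator is at least $p(1-p)/2$. This expression is thus a product of three monotone functions that are bounded uniformly in $N$. Since $\varphi'$ has constant sign, $h/\varphi'$ is bounded and has bounded variation, uniformly in $N$. Integration by parts gives $|\int_0^xK|\le C/N$ for $x\le a$. Therefore

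$$
\sup_{0\le x\le a}|F(x)-F(0)|\le C/N. \tag{17}
$$

*Step 4: normalization.* On $(a,b)$ we have $K\ge he^{N\Phi}>0$. For $|x-x_0|\le N^{-1/2}$,

$$
N\{\Phi(x)-\Phi(x_0)\}=O\{N(x-x_0)^2\}+O(|x-x_0|\log N)=O(1),
$$

because $(U-V)'(x_0)=0$. Combining this with (16) and the bounds in Step 3,

$$
F(0)=F(b)+\int_0^b(K-R)\ge cN^{-1/2}e^{N\Phi(x_0)}-CN^3=\frac c{Nr}-CN^3 .
$$

Since $\omega<1/2$, the quantity $1/r$ grows exponentially in $N$. Thus $0<1/F(0)\le CNr$ for large $n$.

The first two inequalities in (1) now follow from (17) and (16). For the third, $\ell\asymp N$ gives $1/g(s)\le C(N+s^2/N)$, the weight familiar from Carlson's inequality. By (13),

$$
\int\frac{w^2}g\le C(Nr)^2\frac{B^2}N=Cnr^2 .\qquad∎
$$

*Proof of Proposition 3.* Let $J_{tm}=\mathbb P\{Y^*(t)=1,M^*=m\}$ and $Q_m=\mathbb P(M^*=m)$, so that $\tau(m)=(J_{1m}-J_{0m})/Q_m$. By randomization,

$$
\mathbb E\widehat J_{tm}=\int w(s)\,\mathbb P\{Y(t,\{s\})=1,M[s]=m\}\,ds . \tag{18}
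$$

By Assumption 1, replacing $Y(t,\{s\})$ with $Y^*(t)$ changes this integral by at most $\theta\int|w|e^{-bs}ds\le Cr_n$. Write $f(\lambda)=\int w(s)e^{-\lambda s}ds$. For $m=1$, Assumption 2 shows that the integral after this replacement equals

$$
\mathbb E\big[Y^*(t)\{qf(0)+(M^*-q)f(\lambda)\}\big].
$$

By (1), this is within $Cr_n$ of $J_{t1}$. For $m=0$, replace $(q,M^*)$ with $(1-q,1-M^*)$.

The variance of $\widehat J_{tm}$ is at most $(2/n)\int w^2/g\le Cr_n^2$. The same arguments, without the outcome, apply to $\widehat Q_m$. Since $Q_m\ge\kappa$ and $|\tau(m)|\le1$,

$$
|\widehat\delta-\delta|\le\frac1\kappa\sum_{m=0}^1\Big(|\widehat J_{1m}-J_{1m}|+|\widehat J_{0m}-J_{0m}|+|\widehat Q_m-Q_m|\Big), \tag{19}
$$

which proves the risk bound.

For identification, any positive lag density determines the probability in (18) for almost every $s$. Integrating it against the weights of Lemma 2 and letting their index tend to infinity recovers $J_{tm}$. The same holds for $Q_m$. ∎

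*Proof of Proposition 4.* Take $w$, $g$ and $r_n$ for the pair $(a+\eta,b+\eta)$. Put $H=(\log n)/(2\eta)$ and $\widetilde w(s)=w(s)e^{-\eta s}\mathbf 1\{s\le H\}$.

By Cauchy–Schwarz, $\|w\|_1\le(\int w^2/g)^{1/2}\le C\sqrt n\,r_n$. For $\lambda\in[0,a]$, the transform of $\widetilde w$ at $\lambda$ therefore differs from that of $w$ at $\lambda+\eta$ by at most $e^{-\eta H}\|w\|_1\le Cr_n$. Also,

$$
\int|\widetilde w|e^{-bs}ds\le\int|w|e^{-(b+\eta)s}ds\le Cr_n,\qquad H\int\widetilde w^2\le C\int\frac{w^2}g\le Cnr_n^2,
$$

where we used $1/g\ge c\log n$. Thus $\widetilde w$ satisfies (1) with the uniform density on $[0,H]$, and the preceding risk bound applies. ∎

### A.6 Panels

*Proof of Proposition 5.* Put $H=(\log n)/(2b)$, so that $e^{-bH}=n^{-1/2}$ and $e^{-(b-a)H}=n^{-1/2+a/(2b)}$.

*Lower bound.* Take $L$ from (4) and $\psi=L\chi_H$. They agree on $[0,H]$, and beyond $H$ we have $|L-\psi|\le L(H)\le n^{-1/2}$. The measure $\sigma$ is supported on one point, so Lemma 1 applies to every panel design. It gives an error of at least $ce^{-(b-a)H}$.

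*Upper bound with known drift.* Assign treatment by a fair coin, and interview everyone at lags $H,H+1,\dots,H+k$. Suppose first that $(\lambda,q)$ is observed for each respondent, and put

$$
\widetilde M=M[H]+(e^{\lambda H}-1)(M[H]-q).
$$

By Assumption 2, $\mathbb E\{\widetilde M\mid\lambda,q,M^*,Y^*(t)\}=M^*$. Both $|\widetilde M|$ and $|1-\widetilde M|$ are at most $e^{aH}$.

In $\widehat J_{tm}$ and $\widehat Q_m$, replace $W_i\mathbf 1\{M_i=m\}$ with $\widetilde M_i$ for $m=1$ and with $1-\widetilde M_i$ for $m=0$. Each bias is at most $\theta e^{-bH}e^{aH}$, and each standard deviation is at most $2e^{aH}/\sqrt n$. By (19), the error is at most $Ce^{-(b-a)H}$, whatever the value of $k$.

*Removing knowledge of the drift.* It suffices to show that, for fixed $n$, a long enough panel approximates $\widetilde M$ arbitrarily well in mean absolute error, uniformly in $(\lambda,q)$. In this part, $C_H$ denotes a constant depending only on $a$ and $H$.

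Let $\nu=2q(1-q)(1-e^{-\lambda})$ be the probability that two consecutive answers differ. Let $\widehat\nu$ be the respondent's observed fraction of such changes, and $\widehat q$ the average answer. Fix $\varepsilon\in(0,1)$. If $\widehat\nu\le\varepsilon$, set $\widehat\lambda=0$. Otherwise solve $\widehat\nu=2\widehat q(1-\widehat q)(1-e^{-\widehat\lambda})$ in $[0,a]$, setting $\widehat\lambda=a$ if there is no solution. Let $\widehat M$ be $\widetilde M$ with $(\widehat\lambda,\widehat q)$ substituted. It too is bounded by $e^{aH}$.

On the compact parameter set $\{\nu\ge\varepsilon^2\}$, both $\lambda$ and $q(1-q)$ are bounded away from zero. Covariances along the chain then decay geometrically at a uniform rate, so the unbiased estimates $\widehat\nu$ and $\widehat q$ have variances $O(1/k)$ uniformly. Moreover, $\lambda$ is a continuous function of $(\nu,q)$ in a neighborhood of this set. We split the error according to the value of $\widehat\nu$.

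- On $\{\widehat\nu\le\varepsilon\}$ we have $\widehat M=M[H]$, and $\mathbb E|M[H]-\widetilde M|=2q(1-q)(e^{\lambda H}-1)\le C_H\nu$. This event contributes at most $2C_H\varepsilon$ when $\nu\le2\varepsilon$. When $\nu>2\varepsilon$, its probability tends to zero uniformly as $k\to\infty$.
- The event $\{\widehat\nu>\varepsilon\}$ has probability at most $\varepsilon$ when $\nu<\varepsilon^2$, by Markov's inequality. When $\nu\ge\varepsilon^2$, its contribution tends to zero uniformly, by the consistency and continuity just noted.

Hence $\limsup_{k\to\infty}\sup_{\lambda,q}\mathbb E|\widehat M-\widetilde M|\le C_H\varepsilon$. Choose $\varepsilon$, and then $k$, so that the supremum is at most $n^{-1/2}$. Using $\widehat M_i$ in place of $\widetilde M_i$ adds at most $Cn^{-1/2}$ to the expected error, which completes the proof. ∎
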